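\documentclass[a4paper,11pt,british]{article}
\usepackage{babel}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tail}{\mathsf{Tail}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rand}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A Fourier Characterization of the Privacy Blanket \\ in the Multi-Message Shuffle Model \\ of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffling and secure aggregation both protect a user's report by adding it to the reports of everybody else.
General theorems quantify this protection when messages are independent, but protocols with correlated messages have been analyzed one at a time.
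We give a criterion that covers every local randomizer with a finite number $M$ of possible reports.
It concerns \emph{blanket privacy}, the strengthening of $(\eps,\delta)$-differential privacy in which any two possible reports of one user must be indistinguishable after the other reports are added.
For $\eps\le1$ and $\delta\le\min\{\eps,1/3\}$, we prove that the number of users needed is determined by a ratio of two Fourier integrals.
The upper and lower bounds match up to a factor of $\log M$ times a polylogarithm of the number of users, $\log M$ and $1/\delta$.
For $k$ messages from an alphabet of size $N$ we have $\log M\le k\log(N+1)$, and nothing is assumed about their correlations or their smallest probability.
The criterion is always sufficient for ordinary differential privacy, and at $\eps=1$ it is also necessary, with a further logarithmic loss, when every possible report has constant probability under some input.
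The proof combines a Gaussian inequality for lattices, a comparison theorem for noise on abelian groups, and the reverse Minkowski theorem.
\end{abstract}

\section{Introduction} \label{sec:intro}

Statistics about a population are often collected from devices whose owners do not trust the collector.
Differential Privacy (DP)~\cite{dmns} limits what the collector learns about any one owner.
In the Shuffle Model~\cite{bittau,cheu,erlingsson}, the collector receives the users' messages without their origins, so each user benefits from the randomness of all the others.
The basic quantitative question is how many other users are needed.

Scott, Cormode and Maple~\cite{scott} studied vector aggregation in this model, using the Discrete Fourier Transform to compress each input.
They closed by asking whether the fact that the transform turns convolution into multiplication could be used to gain privacy, and what more could be gained from multiple messages.
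These two questions are closely related.
The shuffler releases the sum of the users' histograms of messages.
The distribution of this sum is a convolution, and its Fourier transform is a product with one factor per user, however each user's messages are correlated.
In this work we show how to read privacy from that product.

We study the protection supplied by the crowd, which Balle \emph{et al.}~\cite{blanket} call the privacy blanket.
A randomizer is \emph{blanket private} if the sum of the other users' reports hides the difference between any two reports that the remaining user could send.
This implies DP, and it survives the exposure of that user's random coins.

Our first contribution is a sufficient condition.
Let $\hat\Rand_x$ be the Fourier transform of the report on input $x$, let $\mu$ be a distribution of inputs, and put
\begin{equation} \label{eq:F}
F_{t,J,\mu}(v)=\frac{\int\cos\langle\theta,v\rangle\,e^{t\mathcal E(\theta)}\,d\theta}{\int e^{t\mathcal E(\theta)}\,d\theta},
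\qquad
\mathcal E(\theta)=\sum_x\mu(x)\sum_{j=1}^{J}\bigl|\hat\Rand_x(j\theta)\bigr|^2 .
\end{equation}
Suppose that the randomizer has at most $M$ possible reports, $\eps\le1$ and $\delta\le\min\{\eps,1/3\}$.
If this ratio is within about $\eps^2/\log(1/\delta)$ of $1$, for every $\mu$ and every difference $v$ of two reports, then $tJ^5\log M$ users give blanket privacy, up to a polylogarithmic factor.

Our second contribution is the converse.
If $n$ users give blanket privacy, then the condition holds with a polylogarithmic $J$ and with $t=n\log M$, again up to a polylogarithmic factor.
Thus one explicit expression determines the strength of the blanket for all of these randomizers (Theorem~\ref{thm:main}).
The same theorem holds for secure aggregation, where it accounts for any privacy gained from modular wrap-around.
As an application, we give conditions under which the covariance of the randomizer determines the dependence on $\eps$ (Theorem~\ref{thm:cov}).

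Two obstacles have to be overcome.
First, Fourier analysis naturally controls $\ell_2$ distances, and the usual passage to total variation loses the square root of the number of possible views.
That number can be exponential in the alphabet size.
An inequality for Gaussians on lattices~\cite{rsd} lets us avoid this loss, but only for symmetric Poisson noise.
Second, a real crowd does not supply such noise.
Its users have different inputs, and the possible reports may greatly outnumber the users, so that most never occur.
Our main technical step, Theorem~\ref{thm:compare}, shows that a real crowd can nevertheless replace the idealized noise.

The result has limits.
A randomizer that relies on the protected user's own coins may satisfy DP with far fewer users than blanket privacy requires; Corollary~\ref{cor:dp} gives two conditions that exclude this at $\eps=1$.
Our polylogarithmic exponents are large, and we do not claim an efficient algorithm for evaluating~\eqref{eq:F}.

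\section{Related Work} \label{sec:related}

Bittau \emph{et al.}~\cite{bittau} proposed shuffling as a system component, and Cheu \emph{et al.}~\cite{cheu} and Erlingsson \emph{et al.}~\cite{erlingsson} began its formal study.
For one message per user, general amplification theorems were proved by Balle \emph{et al.}~\cite{blanket} and Feldman \emph{et al.}~\cite{clones}.
Recent work refines them asymptotically~\cite{takagi,shvets}.
Wang \emph{et al.}~\cite{wang} extended this line to several classes of multi-message protocols, and noted that correlated messages fall outside their framework.

Correlated messages are used by many of the most accurate protocols.
The split-and-mix protocol of Ishai \emph{et al.}~\cite{ikos} was analyzed through random graphs by Balle \emph{et al.}~\cite{multi} and through random matrices by Ghazi \emph{et al.}~\cite{fewer}.
The correlated noise protocol of Ghazi \emph{et al.}~\cite{almost}, which Asi \emph{et al.}~\cite{asi} apply to vectors, required a further argument.
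We know of no earlier non-asymptotic criterion, necessary and sufficient up to logarithms, that applies to arbitrary correlated messages.

For secure aggregation~\cite{bonawitz}, R\'enyi bounds are known for discrete Gaussian noise~\cite{cks,kls} and Skellam noise~\cite{skellam}.
Theorem~\ref{thm:renyi} gives such a bound for every finite sum of symmetric Poisson or discrete Gaussian noises, in arbitrary directions.
Fourier accountants such as~\cite{koskela} address a different task: they compose privacy loss distributions that are already known.

Several of our tools come from lattice theory, where the use of Fourier sums to show that Gaussian noise hides a coset goes back to Micciancio and Regev~\cite{mr}.
We use two theorems of Regev and Stephens-Davidowitz~\cite{rsd,revmink}, and Price's transfer of the first to random walks on abelian groups~\cite{price}.
Splitting a lattice at a densest sublattice is the idea behind the canonical filtration, as used in~\cite{dadush,revmink}.
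We also borrow the Bernoulli part decomposition~\cite{mcdonald}, Lindeberg's replacement method, and the use of entropy increments to control shifts of a random walk~\cite{bdky}.

\section{Preliminaries} \label{sec:prelim}

Logarithms are natural.
The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.
The symbols $\xi,\xi_i$ denote independent fair bits.

\subsection{Shuffling and Secure Aggregation}

A multiset of messages from $\{1,\dots,N\}$ is a vector in $G=\Z^N$, and the shuffler's output is equivalent to the sum of the users' vectors.
Secure aggregation releases a sum in $G=\Z_q^N$.
We treat both cases together.
Integrals over $\theta$ use the uniform measure on $[0,2\pi)^N$ in the first case and on $(2\pi/q)\Z_q^N$ in the second.

Every user applies the same local randomizer $\Rand:\mathbb X\to G$, with independent coins.
Its output is a \emph{report}, and $\hat\Rand_x(\theta)=\E\,e^{i\langle\theta,\Rand(x)\rangle}$.
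We assume that at most $M$ reports are possible over all inputs, where $M\ge3$.
Let $V$ be the set of differences of two possible reports.

Let $\lambda_x$ be the distribution of the difference of two independent runs of $\Rand(x)$.
It is symmetric and has Fourier transform $|\hat\Rand_x|^2$.
An element in the support of some $\lambda_x$ is a \emph{move}.
The set $\Gamma$ of moves satisfies $\Gamma\subseteq V$ and $|\Gamma|\le M^2$.
A \emph{mix} $\mu$ is a finitely supported distribution on $\mathbb X$, and $\lambda_\mu=\sum_x\mu(x)\lambda_x$.
For a set $A$ of users we write $\lambda_A=\sum_{i\in A}\lambda_{x_i}$.

\subsection{Blanket Privacy}

A \emph{crowd} is a dataset $\vec D=(x_1,\dots,x_n)$, and its total report is $W_{\vec D}=\sum_i\Rand(x_i)$.
We call $\Rand$ \emph{$(\eps,\delta)$-blanket private with crowd size $n$} if
\[
\Pr[W_{\vec D}+v\in E]\le e^{\eps}\,\Pr[W_{\vec D}\in E]+\delta
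\qquad\text{for all }\vec D\in\mathbb X^n,\ v\in V,\ E\subseteq G.
\]
Averaging over the reports of one further user shows that the protocol with $n+1$ users is then $(\eps,\delta)$-DP.
Adding users is post-processing, so the property persists as $n$ grows.
We denote the least such $n\ge1$ by $n^*(\eps,\delta)$.

\subsection{Measuring Privacy} \label{sec:measure}

A \emph{noise} is a random element $W$ of $G$, possibly accompanied by discrete side information that the observer also sees.
Shifts act on $W$ alone.
When independent noises are added, all of their side information is retained.

Our main example is the \emph{coin noise} of a set $A$ of users:
\[
Y_A=\sum_{i\in A}\xi_iw_i,\qquad w_i\sim\lambda_{x_i}\text{ independently, with every $w_i$ revealed.}
\]
A report can be generated as $U'+\xi(U-U')$ from two independent runs $U,U'$.
Given $w=U-U'$, the observer can sample $U'$.
Hence $W_{\vec D}+v$ is a post-processing of $Y_{\vec D}+v$, by a map that does not depend on $v$.

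Let $P$ and $Q$ be the distributions of $W$ and $W+v$, including side information.
Put $p=(P+Q)/2$ and $\sigma=(Q-P)/(Q+P)=\tanh(\frac12\log(Q/P))$, with $\sigma=0$ where $p=0$.
We use
\[
\TV(W;v)=\sum_yp(y)|\sigma(y)|,\qquad
\Tail_\eps(W;v)=p\bigl\{|\log(Q/P)|>\eps\bigr\},
\]
and the mutual information $I(W;v)$ between $\xi$ and $W+\xi v$.
The standard relations
\begin{equation} \label{eq:standard}
\TV^2/2\le I\le\TV\le\tanh(\eps/2)+\Tail_\eps
\end{equation}
hold, and $\Tail_\eps\le\delta/2$ implies $(\eps,\delta)$-indistinguishability.

We also need a smooth version of the tail.
For $\alpha\ge1$ and $0<\eps\le1$, define an even convex function $\phi$ on $[-1,1]$ and a divergence $\Psi_\eps$ by
\[
\phi(0)=\phi'(0)=0,\quad\phi''(u)=e^{-\alpha(2-8|u|/\eps)_+},\qquad
\Psi_\eps(W;v)=\sum_yp(y)\phi(\sigma(y)).
\]
We have $\phi''\le1$ everywhere, $\phi''=1$ for $|u|\ge\eps/4$, and $\phi''\le e^{-\alpha}$ for $|u|\le\eps/8$.
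Since $\tanh(\eps/2)\ge0.46\eps$, it follows that
\begin{equation} \label{eq:psi}
\tfrac{\eps^2}{50}\Tail_\eps\le\Psi_\eps\le e^{-\alpha}+\Tail_{\eps/4}.
\end{equation}
As $f$-divergences, $\TV$, $I$ and $\Psi_\eps$ cannot increase when independent noise is added or side information is discarded.
Each summand of $\Psi_\eps$ is $1$-Lipschitz in $P(y)$ and in $Q(y)$, because $|\phi'(u)|\le1$ and $|\phi(u)-u\phi'(u)|\le1$.

\begin{lem} \label{lem:amplify}
Let $W_1,\dots,W_K$ be independent noises with $\sum_i(1-\TV(W_i;v))\ge CJ^2\alpha/\eps^2$.
Then $\Psi_\eps(\sum_iW_i;jv)\le3e^{-\alpha}$ for $1\le j\le J$.
\end{lem}

\begin{proof}
If $W_i$ has distribution $P$, then $\nu(y)=\min\{P(y),P(y+v)\}$ has mass $1-\TV(W_i;v)$, and $P(y)\ge\frac12(\nu(y)+\nu(y-v))$.
So, on an event of that probability, $W_i$ contains an independent summand $\xi_iv$.
Reveal everything except these bits.
By a Chernoff bound, their number $K'$ is at least $CJ^2\alpha/(2\eps^2)$ except with probability $e^{-\alpha}$.
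A $\mathrm{Bin}(K',1/2)$ variable is within $\sqrt{K'(\alpha+1)}$ of its mean except with probability $e^{-\alpha}$.
In that range, a shift by $\pm j$ changes its log-probability by $O(j(\sqrt{K'\alpha}+j)/K')$, which is at most $\eps/4$.
Now apply~\eqref{eq:psi}.
\end{proof}

\section{Privacy from the Fourier Transform} \label{sec:upper}

In this section we state the characterization and prove that its condition is sufficient.

\subsection{The Fourier Test}

Fix $0<\eps\le1$ and $0<\delta\le\min\{\eps,1/3\}$, and put
\[
a=\frac{\eps^2}{4000\log(1/\delta)}.
\]
For a real $t\ge1$ and an integer $J\ge1$, we say that $(t,J)$ \emph{passes the Fourier test} if $F_{t,J,\mu}(v)\ge e^{-a}$ for every mix $\mu$ and every $v\in V$.

\begin{thm} \label{thm:main}
Let $\Rand$ be any randomizer with at most $M$ possible reports in $\Z^N$ or $\Z_q^N$, and let $\eps,\delta$ be as above.
\begin{enumerate}
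\item[(a)] If $(t,J)$ passes the Fourier test, then $\Rand$ is $(\eps,\delta)$-blanket private with every crowd size $n$ satisfying
\[
n\ge C\,tJ^5\log M\,\log^{11}(n/\delta).
\]
\item[(b)] If $\Rand$ is $(\eps,\delta)$-blanket private with crowd size $n$, then $(t,J)$ passes the Fourier test whenever
\[
t\ge C\,n\,\ell^{12}\log M\quad\text{and}\quad J\ge C\ell^4,\qquad\text{where }\ell=\log\frac{n\log M}{\delta}.
\]
\end{enumerate}
\end{thm}

In particular, let $\tau$ be the infimum of $tJ^5$ over passing pairs.
Then each of $\tau$ and $n^*(\eps,\delta)$ is at most the other multiplied by $\log M$ and a polylogarithmic factor.

The test has a probabilistic meaning.
Let $Z_{t,J,\mu}$ be the sum of $\mathrm{Poisson}(t\lambda_\mu(w))$ copies of $jw$, independently for each $w\in\Gamma$ and $1\le j\le J$.
We call it the \emph{idealized noise}.
Its Fourier transform is $e^{t(\mathcal E-J)}$, so inversion gives
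\begin{equation} \label{eq:ratio}
F_{t,J,\mu}(v)=\frac{\Pr[Z_{t,J,\mu}=v]}{\Pr[Z_{t,J,\mu}=0]}.
\end{equation}

\subsection{Privacy Analysis of the Idealized Noise}

A \emph{symmetric Poisson noise} is a finite sum of independent terms $(A-A')u$, where $u\in G$ and $A,A'$ are independent Poisson variables with equal means.
The idealized noise is of this form, as $\lambda_\mu$ is symmetric.
A \emph{Gaussian noise} is a finite sum of independent terms $Xu$, where $\Pr[X=j]\propto e^{-\pi j^2/s^2}$ on $\Z$ and the width $s$ may vary between terms.
Write $\rho_s(S)=\sum_{y\in S}e^{-\pi|y|^2/s^2}$.

\begin{thm}[Regev and Stephens-Davidowitz~\cite{rsd}] \label{thm:rsd}
For every lattice $\Lambda\subset\R^m$ and all $x,y\in\R^m$,
\[
\rho_1(\Lambda+x)^2\rho_1(\Lambda+y)^2\le\rho_1(\Lambda)^2\rho_1(\Lambda+x+y)\rho_1(\Lambda+x-y).
\]
\end{thm}

The probabilities of a Gaussian noise are proportional to Gaussian masses of cosets of one lattice, namely the rescaled lattice of integer relations among its vectors $u$.
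Its distribution $P$ therefore satisfies
\begin{equation} \label{eq:rsd}
P(y)^2P(v)^2\le P(0)^2P(y+v)P(y-v).
\end{equation}
Following Price~\cite{price}, add $K$ independent integers with probabilities proportional to $(\lambda/K)^{j^2}$ and let $K\to\infty$.
The limit is a difference of two $\mathrm{Poisson}(\lambda)$ variables, so~\eqref{eq:rsd} holds for symmetric Poisson noise too.

By the arithmetic--geometric mean inequality, $P(v+y)+P(v-y)\ge2P(v)P(y)/P(0)$.
Averaging over $y$ gives the following consequence, also from~\cite{rsd,price}.
\begin{quote}
\emph{Monotonicity.} Adding an independent symmetric variable to either kind of noise cannot decrease $P(v)/P(0)$.
\end{quote}
In particular, $F_{t,J,\mu}(v)$ is nondecreasing in $t$ and $J$.
We next observe that~\eqref{eq:rsd} turns this single ratio into a full privacy guarantee.

\begin{thm} \label{thm:renyi}
Let $Z$ be a symmetric Poisson or Gaussian noise with distribution $P$, and suppose that $P(v)\ge e^{-a}P(0)$ for some $a>0$.
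Then, for every integer $r$,
\[
\sum_{y:\,P(y)>0}P(y)\left(\frac{P(y+v)}{P(y)}\right)^{r}\le e^{ar(r-1)}.
\]
Consequently $\TV(Z;v)\le\frac12\sqrt{e^{2a}-1}$, and $\Tail_\eps(Z;v)\le2e^{-\eps^2/(16a)}$ for $0<\eps\le1$.
\end{thm}

\begin{proof}
If $P(y)>0$, then~\eqref{eq:rsd} shows that $j\mapsto\log P(y+jv)+aj^2$ is finite and convex on $\Z$.
At $j=r$ it lies above the line through its values at $0$ and $1$.
That is,
\[
P(y)\bigl(P(y+v)/P(y)\bigr)^r\le e^{ar(r-1)}P(y+rv),
\]
and we sum over $y$.
The case $r=2$ bounds the $\chi^2$ divergence, and hence $\TV$.
For $r\ge1$, Markov's inequality with exponents $\pm r$, applied to $v$ and to $-v$, gives $\Tail_\eps\le2e^{2ar^2-r\eps}$.
Take $r=\lfloor\eps/(4a)\rfloor$ if $\eps\ge4a$; otherwise the claim is trivial.
\end{proof}

Thus the R\'enyi divergence of each integer order $r\ge2$ is at most $r\log(P(0)/P(v))$, in any dimension.
For a continuous Gaussian the corresponding expression is an equality.

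\subsection{Privacy Analysis of a Real Crowd}

We now show that real users can replace the idealized noise, even if two candidate reports are revealed for each of them.

\begin{thm} \label{thm:compare}
Let $t\ge1$ and $0<\eta\le1/3$.
Suppose that $\TV(Z_{t,J,\mu};w)\le1/32$ for every mix $\mu$ and every move $w$, and that $n\ge CtJ^5\log M\log^{11}(n/\eta)$.
Then for every $\vec D\in\mathbb X^n$ there is a mix $\mu$ such that, for all $v\in G$ and $0<\eps\le1$,
\[
\Tail_\eps(Y_{\vec D};v)\le50\eps^{-2}\bigl(\Tail_{\eps/4}(Z_{t,J,\mu};v)+\eta\bigr).
\]
\end{thm}

The proof enlarges, in stages, a set $S$ of moves that are hidden by the users spent so far.
For an idealized noise $Z$ and $S\subseteq\Gamma$, let $Z^S$ be the part formed from multiples of moves in $S$.
Our first lemma says that this part can be replaced by real users once the moves in $S$ are hidden.

\begin{lem} \label{lem:replace}
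Let $W$ be a noise with $\Psi_1(W;jw)\le\eta'$ for all $w\in S$ and $1\le j\le J$.
Let $A$ be a set of fresh users, $\mu$ their empirical mix, and $Z=Z_{t',J,\mu}$ with $t'\le\beta|A|$, where $\beta=1/(C\alpha^4J^3)$.
Then, for all $v\in G$ and $0<\eps\le1$,
\[
\Psi_\eps(W+Y_A;v)\le\Psi_\eps(W+Z^S;v)+C|A|\eta'.
\]
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

Our second lemma finds more hidden moves.
Its point is that the entropy cost involves only the moves outside $S$.

\begin{lem} \label{lem:select}
Let $Z$ be an idealized noise with $\TV(Z;w)\le1/32$ for all $w\in\Gamma$, and let $T=\Gamma\setminus S$.
For every pool $\mathcal P$ of users and $1\le n'\le|\mathcal P|$, some block $B\subseteq\mathcal P$ of size $n'$ satisfies
\[
\sum_{w\in T}\lambda_{\mathcal P}(w)\,I(Z^S+Y_B;w)\le\frac{|\mathcal P|}{n'}H(Z^T)+\frac{\lambda_{\mathcal P}(T)}{32},
\]
where $H$ denotes Shannon entropy.
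\end{lem}

\begin{proof}
Fix $B$ and its revealed moves.
Let $B'=\{i\in B:w_i\in T\}$, $\vec\xi=(\xi_i)_{i\in B'}$ and $X=\sum_{i\in B'}\xi_iw_i$.
Writing $\mathsf I$ for mutual information, we have
\[
\sum_{i\in B'}\mathsf I(\xi_i;X+Z^S)\le\mathsf I(\vec\xi;X+Z^S)\le H(Z^T)+\mathsf I(\vec\xi;X+Z)\le H(Z^T)+\frac{|B'|}{32}.
\]
The first inequality uses the independence of the bits.
The second holds because $X+Z^S$ is determined by $X+Z$ and $Z^T$.
The third is the chain rule: given the earlier bits, the later ones are extra noise, so each term is at most $I(Z;w_i)\le1/32$.

Average over the moves.
Including the users whose moves lie in $S$ only adds noise to the left-hand side, so
\[
\sum_{i\in B}\sum_{w\in T}\lambda_{x_i}(w)\,I(Z^S+Y_{B\setminus\{i\}};w)\le H(Z^T)+\frac{\lambda_B(T)}{32}.
\]
Now choose $B$ uniformly.
Conditioned on $i\in B$, the set $B\setminus\{i\}$ can be coupled to lie inside an unconditioned uniform block.
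To see this, delete $i$ from that block if it is present, and delete a random member otherwise.
Therefore $\E[I(Z^S+Y_{B\setminus\{i\}};w)\mid i\in B]\ge\E\,I(Z^S+Y_B;w)$.
Each user lies in $B$ with probability $n'/|\mathcal P|$, so the claimed inequality holds in expectation, and hence for some $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Put $\ell=\log(n/\eta)$ and $r^*=\lceil\log_2(16n/\eta)\rceil$, and choose in order
\[
\alpha=C\ell^2,\quad K=\lceil CJ^2\alpha\rceil,\quad n'=\lceil CtJ(\log M+r^*)\rceil,\quad n''=\lceil Kt/\beta\rceil .
\]
Each of $r^*$ stages will spend $n''+Kn'$ users, and a final step will spend $n''$.
The total is $O(tJ^5\ell^{11}\log M)$, so at least $n/2$ users always remain.

After $r$ stages, let $\mathcal P_r$ be the unused users and $W_r$ the coin noise of the used ones.
We maintain a partition $\Gamma=S_r\cup T_r$ such that
\begin{equation} \label{eq:inv}
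\Psi_1(W_r;jw)\le\eta_r\quad(w\in S_r,\ 1\le j\le J),\qquad\lambda_{\mathcal P_r}(T_r)\le n2^{-r}.
\end{equation}
Here $\eta_0=0$ and $\eta_{r+1}=3e^{-\alpha}+Cn\eta_r$.
Initially $S_0=\emptyset$.
All choices below depend on $\vec D$ alone, not on any random outcome.

\emph{Choosing the noise.}
Remove from $\mathcal P_r$ the set $A$ of the $n''$ users with the smallest values of $\lambda_{x_i}(T_r)$.
Their empirical mix $\mu$ satisfies $\lambda_\mu(T_r)\le2^{1-r}$.
Let $Z=Z_{t,J,\mu}$.
Then $Z^{T_r}$ is determined by at most $JM^2$ counts, of total mean at most $\bar\lambda=tJ2^{1-r}$.
A count of mean $x$ has entropy at most $(1+x)\log(1+x)-x\log x$, the entropy of a geometric variable.
This function is increasing and concave, so
\[
H(Z^{T_r})\le\bar\lambda\bigl(1+\log(1+JM^2/\bar\lambda)\bigr)\le n'2^{-r}/32.
\]

\emph{Finding hidden moves.}
Use Lemma~\ref{lem:select} to remove blocks $B_1,\dots,B_K$ of size $n'$ in succession, leaving $\mathcal P_{r+1}$.
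The measure $\lambda_{\mathcal P}$ decreases pointwise as the pool shrinks, so each block satisfies
\[
\sum_{w\in T_r}\lambda_{\mathcal P_{r+1}}(w)\,I(Z^{S_r}+Y_{B_i};w)\le n2^{-r}/16.
\]
Let $T_{r+1}$ consist of those $w\in T_r$ for which the average of $I(Z^{S_r}+Y_{B_i};w)$ over $i$ exceeds $1/8$.
Markov's inequality gives the second part of~\eqref{eq:inv} for $r+1$.

\emph{Hiding them with real users.}
For $w\in T_r\setminus T_{r+1}$, the average of $\TV(Z^{S_r}+Y_{B_i};w)$ is at most $1/2$, by~\eqref{eq:standard}.
Apply Lemma~\ref{lem:amplify}, with an independent copy of $Z^{S_r}$ for each block, to obtain
\[
\Psi_1\Bigl(Z_{Kt,J,\mu}^{S_r}+\sum_iY_{B_i};\,jw\Bigr)\le3e^{-\alpha}\qquad(1\le j\le J).
\]
Now apply Lemma~\ref{lem:replace} with $W=W_r+\sum_iY_{B_i}$ and $t'=Kt$.
It gives $\Psi_1(W_{r+1};jw)\le\eta_{r+1}$.
Moves already in $S_r$ remain hidden, so~\eqref{eq:inv} is preserved.

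\emph{The final step.}
After $r^*$ stages, choose $A$, $\mu$ and $Z$ once more in the same way.
The part $Z^{T_{r^*}}$ is nonzero with probability at most $tJ2^{1-r^*}\le\eta/8$.
Lemma~\ref{lem:replace} and the Lipschitz property of $\Psi_\eps$ give
\[
\Psi_\eps(Y_{\vec D};v)\le\Psi_\eps(Z^{S_{r^*}};v)+Cn\eta_{r^*}\le\Psi_\eps(Z;v)+\eta/2+Cn\eta_{r^*}.
\]
Since $\eta_{r^*}\le(Cn)^{r^*}e^{-\alpha}$ and $r^*=O(\ell)$, our choice of $\alpha$ ensures that $Cn\eta_{r^*}+e^{-\alpha}\le\eta/2$.
The theorem follows from~\eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By~\eqref{eq:ratio} and Theorem~\ref{thm:renyi}, every mix and every $v\in V$ satisfy $\TV(Z_{t,J,\mu};v)\le1/32$ and $\Tail_{\eps/4}(Z_{t,J,\mu};v)\le2\delta^{15}$.
Apply Theorem~\ref{thm:compare} with $\eta=\delta^3/200$.
As $\delta\le\min\{\eps,1/3\}$, we obtain $\Tail_\eps(Y_{\vec D};v)\le100\delta^{13}+\delta/4\le\delta/2$.
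The real view is a post-processing of the coin noise.
\end{proof}

\section{Necessity of the Fourier Test} \label{sec:lower}

We now start from a private randomizer and deduce that it passes the test.
We first fix a random list of moves, then study the lattice of relations among them, and finally average over the list.

\subsection{Sampling the Moves}

For a fixed list $\omega=(w_1,\dots,w_m)$, write $Y_\omega=\sum_i\xi_iw_i$.

\begin{lem} \label{lem:sample}
Let $V'\supseteq\Gamma$, and suppose that $\TV(W_{\vec D};v)\le5/6$ for all $\vec D\in\mathbb X^n$ and $v\in V'$.
Let $0<\eta\le1/3$ and $m\ge Cn\log M\log^{12}(m/\eta)$.
For any mix $\mu$, draw $m$ moves independently from $\lambda_\mu$.
Then each $v\in V'$ satisfies $\TV(Y_\omega;v)\le3/4$ with probability at least $1-\eta$.
\end{lem}

\begin{proof}
For any mix $\mu'$, the noise $Z_{2n,1,\mu'}$ is a sum of $\mathrm{Poisson}(2n)$ differences $U-U'$, with inputs drawn from $\mu'$.
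There are at least $n$ of them with probability at least $1/2$.
Revealing their number, their inputs and every $U'$ shows that $\TV(Z_{2n,1,\mu'};v)\le11/12$.

Put $\eta'=\eta/400$.
By Lemma~\ref{lem:amplify} and~\eqref{eq:psi}, some $t=O(n\log(1/\eta))$ gives $\Tail_{1/64}(Z_{t,1,\mu'};v)\le\eta'$ for all $\mu'$ and $v\in V'$.
In particular $\TV(Z_{t,1,\mu'};v)\le1/32$.
Theorem~\ref{thm:compare} now yields $\Tail_1(Y_{\vec D};v)\le\eta/4$ for every crowd of size $m$.
Drawing that crowd from $\mu$, we get $\E_\omega\Tail_1(Y_\omega;v)\le\eta/4$.
Finish with Markov's inequality and~\eqref{eq:standard}, noting that $\tanh(1/2)+1/4<3/4$.
\end{proof}

\subsection{The Lattice of Relations}

Define
\[
\Theta_\omega(v)=\rho_s\Bigl(\Bigl\{z\in\Z^m:\sum_iz_iw_i=v\Bigr\}\Bigr),\qquad f_{\omega,s}(v)=\frac{\Theta_\omega(v)}{\Theta_\omega(0)}.
\]
Thus $f_{\omega,s}(v)$ is the ratio $P(v)/P(0)$ for a Gaussian noise of width $s$ along the listed moves.
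Put $\varkappa=10(\log_2m+2)$.

\begin{thm}[Reverse Minkowski theorem~\cite{revmink}] \label{thm:revmink}
If $\Lambda$ is a lattice of rank at most $m$ all of whose sublattices have determinant at least $1$, then $\rho_{1/\varkappa}(\Lambda)\le3/2$.
\end{thm}

The next lemma separates two sources of privacy.
Along one subspace the relations are dense, and a Gaussian noise hides every shift.
Across that subspace they are sparse, and only short shifts can be hidden.

\begin{lem} \label{lem:lattice}
For every list $\omega$ and $b\ge1$ there is an orthogonal projection $\Pi$ of $\R^m$ such that the sets $\mathcal C(v)=\{\Pi z:z\in\Z^m,\ \sum_iz_iw_i=v\}$ have the following properties.
\begin{enumerate}
\item[(i)] $\mathcal C(0)$ is a lattice whose nonzero vectors have length at least $20b$.
\item[(ii)] If $\TV(Y_\omega;v)\le3/4$, then $\mathcal C(v)$ contains a vector of length at most $3$.
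\item[(iii)] If $c\in\mathcal C(v)$, $0<\zeta\le1/2$ and $s\ge20b\varkappa^2\log_2(1/\zeta)$, then $f_{\omega,s}(v)\ge1-\pi|c|^2/s^2-2\zeta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Lambda=\{z\in\Z^m:\sum_iz_iw_i=0\}$ and $r=20b\varkappa$.
Choose a sublattice $\Lambda_1$ minimizing $\det\Lambda_1/r^{\operatorname{rank}\Lambda_1}$, where $\det\{0\}=1$.
The minimum exists because squared determinants are positive integers, and it forces $\Lambda_1=\Lambda\cap\operatorname{span}\Lambda_1$.
Let $\Pi$ project onto $\Lambda_1^\perp$, and put $\Lambda_2=\Pi\Lambda=\mathcal C(0)$.

A rank-$d$ sublattice of $\Lambda_2$ has determinant at least $r^d$, since otherwise its preimage in $\Lambda$ would improve on $\Lambda_1$.
The case $d=1$ proves (i).
A primitive rank-$d$ sublattice of the dual lattice $\Lambda_1^*$ has determinant $\det\Lambda'/\det\Lambda_1$, where $\Lambda'\subseteq\Lambda_1$ is its annihilator and has corank $d$.
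By minimality this is at least $r^{-d}$.
Theorem~\ref{thm:revmink} therefore gives
\[
\rho_{20b}(\Lambda_2\setminus\{0\})\le1/2,\qquad\rho_{1/(r\varkappa)}(\Lambda_1^*\setminus\{0\})\le1/2.
\]
Dividing a width by $\gamma\ge1$ raises each term to the power $\gamma^2$, so
\begin{equation} \label{eq:masses}
\sum_{y\in\Lambda_2\setminus\{0\}}e^{-|y|^2/8}\le2^{-15},\qquad\rho_{1/s}(\Lambda_1^*\setminus\{0\})\le\zeta .
\end{equation}

For (ii), couple two uniform vectors $\vec\xi,\vec\xi'\in\{0,1\}^m$ so that $\sum_i(\xi_i'-\xi_i)w_i=v$ with probability at least $1/4$.
In particular $\mathcal C(v)$ is a nonempty coset of $\Lambda_2$; let $c$ be a shortest vector in it.
Let $X$ and $X'$ be the images under $\Pi$ of the two vectors after centring.
On the coupling event, $X'-X=c+y$ for some $y\in\Lambda_2$.

If $y\ne0$, then $|c+y|\ge|c|$ implies $\langle X'-X,y\rangle\ge|y|^2/2$.
One of $\langle X',y\rangle$ and $-\langle X,y\rangle$ is then at least $|y|^2/4$.
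By Hoeffding's inequality and~\eqref{eq:masses}, this occurs for some nonzero $y$ with probability at most $2^{-14}$.
If $y=0$, then $\langle X'-X,c\rangle=|c|^2$, which similarly has probability at most $2e^{-|c|^2/2}$.
Hence $1/4\le2^{-14}+2e^{-|c|^2/2}$, and $|c|\le3$.

For (iii), Poisson summation and~\eqref{eq:masses} show that every translate of $\Lambda_1$ within its span has mass $(1\pm\zeta)s^{\operatorname{rank}\Lambda_1}/\det\Lambda_1$ under $\rho_s$.
Summing over the fibres of $\Pi$ gives
\[
f_{\omega,s}(v)\ge\frac{1-\zeta}{1+\zeta}\cdot\frac{\rho_s(\Lambda_2+c)}{\rho_s(\Lambda_2)}\ge(1-2\zeta)e^{-\pi|c|^2/s^2}.
\]
The last step pairs $y$ with $-y$ in $\Lambda_2$.
\end{proof}

\subsection{Returning to the Fourier Integral}

\begin{lem} \label{lem:average}
If $\omega$ consists of $m$ independent moves from $\lambda_\mu$, then
\[
F_{4m,J,\mu}(v)\ge\E_\omega f_{\omega,s}(v)-e^{-m/4}-8m\sum_{j>J}e^{-\pi j^2/s^2}.
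\]
\end{lem}

\begin{proof}
Let $Z'$ be the sum of $\mathrm{Poisson}(2m\lambda_\mu(w)e^{-\pi j^2/s^2})$ copies of $jw$, for all $w\in\Gamma$ and $j\in\Z$, and let $P'$ be its distribution.
Let $\omega'$ be a list of $\mathrm{Poisson}(2m)$ independent moves from $\lambda_\mu$.
Expanding by the number of jumps shows that $P'(v)$ is proportional to $\E\,\Theta_{\omega'}(v)$.

Appending a move to $\omega'$ adds terms to $\Theta_{\omega'}(0)$.
By monotonicity, it cannot decrease $f_{\omega',s}(v)$ either.
The multiplicities of the moves in $\omega'$ are independent, so Harris's inequality~\cite{harris} applies:
\[
\frac{P'(v)}{P'(0)}=\frac{\E[\Theta_{\omega'}(0)f_{\omega',s}(v)]}{\E\,\Theta_{\omega'}(0)}\ge\E f_{\omega',s}(v)\ge\E f_{\omega,s}(v)-e^{-m/4}.
\]
The last step uses monotonicity again, with $f\le1$ and $\Pr[|\omega'|<m]\le e^{-m/4}$.

Delete the jumps with $|j|>J$, whose total rate is $\gamma=4m\sum_{j>J}e^{-\pi j^2/s^2}$, and call the resulting distribution $P''$.
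It has a nonnegative Fourier transform, so it is largest at $0$.
Thus $P'(v)\le P''(v)+\gamma P''(0)$ and $P'(0)\ge(1-\gamma)P''(0)$, which give $P''(v)/P''(0)\ge P'(v)/P'(0)-2\gamma$.
Finally, $Z_{4m,J,\mu}$ is obtained from $P''$ by adding symmetric noise.
Monotonicity and~\eqref{eq:ratio} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Blanket privacy implies $\TV(W_{\vec D};v)\le1-e^{-\eps}(1-\delta)\le\min\{2\eps,5/6\}$ for $v\in V$.
Put $h=\max\{1,\lfloor1/(4\eps)\rfloor\}$, so that $1/(8\eps)\le h\le1/\delta$.
By the triangle inequality, Lemma~\ref{lem:sample} applies to $V'=\{jv:v\in V,\ 1\le j\le h\}$.
Use it with $\eta=a\delta/10$ and $m=\lceil Cn\ell^{12}\log M\rceil$, noting that $\log(1/\eta)=O(\ell)$.

Fix $\mu$ and $v\in V$.
With probability at least $1-a/10$, we have $\TV(Y_\omega;jv)\le3/4$ for all $j\le h$.
Lemma~\ref{lem:lattice} with $b=1$ then provides $c_j\in\mathcal C(jv)$ with $|c_j|\le3$.
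The vector $c_{j+1}-c_j-c_1$ belongs to $\mathcal C(0)$ and has length at most $9$, so it is zero.
Hence $c_h=hc_1$, and $|c_1|\le24\eps$.

Take $\zeta=a/20$ and $s=C\ell^3$.
Lemma~\ref{lem:lattice}(iii) gives $f_{\omega,s}(v)\ge1-a/5$ on this event.
For $J\ge C\ell s$, each error term in Lemma~\ref{lem:average} is at most $a/10$.
Altogether $F_{4m,J,\mu}(v)\ge1-a/2\ge e^{-a}$, and monotonicity extends this to all $t\ge4m$.
\end{proof}

A logarithmic loss in $M$ cannot be avoided in part (b).
If the report is uniform on $\Z_q$, one user suffices.
However, $\Pr[Z_{t,J,\mu}=0]\ge e^{-tJ}$, so some $v$ has $F_{t,J,\mu}(v)\le e^{tJ}/q$, and passing requires $tJ\ge\log q-a$.

\section{Consequences} \label{sec:conseq}

Let $n_0$ be the least $n\ge1$ such that $\TV(W_{\vec D};w)\le1/2$ for all $\vec D\in\mathbb X^n$ and all moves $w$.
This is the crowd size needed to hide a second run of the randomizer on the \emph{same} input.
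It does not depend on $\eps$ or $\delta$.

\subsection{When Covariance Determines Privacy}

It is tempting to estimate privacy by replacing the shuffled histogram with a Gaussian of the same covariance.
For $G=\Z^N$, that estimate is governed by
\[
\kappa=\sup_{x\in\mathbb X,\ v\in V,\ \theta\in\R^N}\frac{\langle\theta,v\rangle^2}{\operatorname{Var}\langle\theta,\Rand(x)\rangle},\qquad\text{with }0/0=0.
\]
We show that it is correct beyond $n_0$, up to logarithms, whenever the relations among the moves are generated by short ones.

\begin{thm} \label{thm:cov}
Let $G=\Z^N$, let $\eps,\delta$ be as in Theorem~\ref{thm:main}, and suppose that $n_1=n_0+\kappa/\eps^2$ is finite.
Suppose also that $V$ lies in the group generated by $\Gamma$, and that the integer relations among the elements of $\Gamma$ are generated by relations of $\ell_1$ norm at most $b$.
Then
\[
n_1/C\le n^*(\eps,\delta)\le n_1\bigl(b\log(Mn_1/\delta)\bigr)^C.
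\]
\end{thm}

\begin{proof}
For the lower bound, let $n=n^*(\eps,\delta)$ and take $h$ as in the preceding proof.
Since $\TV(W_{\vec D};w)\le5/6$, Lemma~\ref{lem:amplify} gives $n_0\le Cn$.
For a crowd in which everyone holds $x$, threshold the statistic $\langle\theta,\cdot\rangle$ halfway between its two means.
Chebyshev's inequality gives
\[
\frac56\ge\TV(W_{\vec D};hv)\ge1-\frac{8n\operatorname{Var}\langle\theta,\Rand(x)\rangle}{h^2\langle\theta,v\rangle^2}
\]
whenever $\langle\theta,v\rangle\ne0$, so $\kappa/\eps^2\le Cn$.

For the upper bound, fix a mix $\mu$ and sample $m=\lceil n_1\log^C(Mn_1/\delta)\rceil$ moves from $\lambda_\mu$.
By Lemma~\ref{lem:sample} with $V'=\Gamma$ and a union bound, $\TV(Y_\omega;w)\le3/4$ for every move $w$, except with probability $a/20$.
Apply Lemma~\ref{lem:lattice} with the given $b$, and choose $c(w)\in\mathcal C(w)$ of length at most $3$.

Each generating relation is mapped by $c$ to a vector of $\mathcal C(0)$ of length at most $3b$, and therefore to zero.
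So $c$ extends to a homomorphism on the group generated by $\Gamma$, with $c(v)\in\mathcal C(v)$.
As that group lies in $\Z^N$, the map extends linearly to its real span.
Moreover $c(w_i)=\Pi e_i$, since their difference lies in $\mathcal C(0)$ and has length at most $4$.
Hence
\begin{equation} \label{eq:energy}
|c(v)|\le|y|\qquad\text{whenever }y\in\R^m\text{ and }v=\sum_iy_iw_i .
\end{equation}

Let $\Sigma=\sum_x\mu(x)\operatorname{Cov}\Rand(x)$, which has rank at most $M$.
Every $v\in V$ lies in its range and satisfies $v^{\top}\Sigma^+v\le\kappa$, and $\E\,w_iw_i^{\top}=2\Sigma$.
The matrix Chernoff bound~\cite{tropp} gives $\sum_iw_iw_i^{\top}\succeq m\Sigma$, except with probability $Me^{-m/(4\kappa)}\le a/20$.
By least squares and~\eqref{eq:energy}, $|c(v)|^2\le\kappa/m\le\eps^2$.

Lemmas~\ref{lem:lattice}(iii) and~\ref{lem:average} now show, as in the preceding proof, that $(4m,J)$ passes the test for some $J\le(b\log(Mn_1/\delta))^C$.
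Theorem~\ref{thm:main}(a) gives the upper bound.
\end{proof}

For example, suppose that each user sends one message from each of $k$ disjoint alphabets, and that every tuple has positive probability under every input.
Each move is a sum of at most $k$ single-message changes, and the relations among those are generated by triangles.
So we may take $b=\max\{3,k+1\}$, whatever the correlations between the messages.

\subsection{Ordinary Differential Privacy}

\begin{cor} \label{cor:dp}
Suppose that the protocol with $n+1$ users is $(1,\delta)$-DP, where $n\ge1$ and $0<\delta\le1/3$.
\begin{enumerate}
\item[(i)] If every possible report has probability at least $\beta\ge4\delta$ under some input, then $n^*(1,\delta)\le Cn\log(1/\delta)/\beta$.
\item[(ii)] In all cases, $n^*(1,\delta)\le C\max\{n,n_0\}\log(1/\delta)$.
\end{enumerate}
In either case, Theorem~\ref{thm:main}(b) applies with the stated crowd size.
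\end{cor}

\begin{proof}
Let $u$ and $u'$ be possible reports.
For (i), write the total report of any $n+1$ users as $W'=\Rand(y)+W$.
By DP, the distribution of $W'$ dominates $\beta/e$ times that of $u+W$, apart from mass $\delta/e$.
The same holds for $u'$.
So the distributions of $u'+W'$ and $u+W'$ both dominate $\beta/e$ times that of $u+u'+W$, with the same allowance.
It follows that $1-\TV(W';u-u')\ge(\beta-2\delta)/e\ge\beta/(2e)$.

For (ii), Lemma~\ref{lem:amplify} shows that the total report $W$ of any $C\max\{n,n_0\}$ users hides every move to total variation $1/20$.
If $u$ is possible under $x$, then $u+W$ is within $1/20$ of $\Rand(x)+W$, and likewise for $u'$.
The triangle inequality and DP give $\TV(W;u-u')\le1/10+5/6<1$.

In both cases, finish with Lemma~\ref{lem:amplify} and~\eqref{eq:psi}, taking $\alpha=C\log(1/\delta)$.
\end{proof}

To summarize, at $\eps=1$ the Fourier test also characterizes ordinary DP, up to logarithmic factors, in two settings.
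The first is when every report is a likely report for some input.
The second is when the crowd is already large enough to hide a second run of the randomizer.

\section{Conclusion} \label{sec:conc}

Scott \emph{et al.}~\cite{scott} asked whether the convolution theorem could be put to work for privacy.
We have shown that, for randomizers with finitely many reports and in the parameter range of Theorem~\ref{thm:main}, it determines the crowd size for blanket privacy up to logarithmic factors.
The criterion depends only on the magnitudes $|\hat\Rand_x|$ and the set $V$, and it applies to shuffling and secure aggregation alike.

Three questions remain.
We do not know whether part (b) holds with $J=1$.
It would be useful to identify classes of randomizers for which~\eqref{eq:F} can be approximated efficiently.
Finally, a characterization of ordinary DP for crowds smaller than $n_0$ would have to account for the protected user's own randomness.

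\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:replace}}

We first compare two ways of measuring the convexity of $\phi$.
Put
\[
g(u)=\int_0^u\sqrt{\phi''},\qquad\Delta(u,u')=\phi(u)-\phi(u')-\phi'(u')(u-u').
\]
We claim that, for $u,u'\in[-1,1]$ and $\gamma\in[1/4,3/4]$,
\begin{align}
\Delta(u,u')&\le C\alpha^2(g(u)-g(u'))^2, \label{eq:breg}\\
\gamma\phi(u)+(1-\gamma)\phi(u')-\phi(\gamma u+(1-\gamma)u')&\ge\frac{(g(u)-g(u'))^2}{C\alpha^2}. \label{eq:jensen}
\end{align}
Let $d=|u-u'|$, and let $\bar\phi$ be the maximum of $\phi''$ between the two points.
It is attained at the endpoint of larger absolute value, and that absolute value is at least $d/2$.
Shrinking an argument by a factor of at least $1-1/(2\alpha)$ decreases $\log\phi''$ by at most $1$.
So $\phi''\ge\bar\phi/e$ on a subinterval of length $d/(4\alpha)$, and
\[
\frac{\bar\phi d^2}{16e\alpha^2}\le(g(u)-g(u'))^2\le\bar\phi d^2.
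\]
Now~\eqref{eq:breg} follows from $\Delta\le\bar\phi d^2/2$.
The left-hand side of~\eqref{eq:jensen} is the integral of $\phi''$ against a kernel that is at least a quarter of the distance to the nearer endpoint.
It is therefore at least $\bar\phi d^2/(128e\alpha^2)$, which proves the claim.

The noise $Z^S$ splits into independent parts, one for each user in $A$.
The part $X$ belonging to a user with input $x$ has jumps $jw$ at rates at most $\beta\lambda_x(w)$, for $w\in S$ and $1\le j\le J$.
We replace these parts one at a time.
All other terms can be absorbed into $W$, which preserves the hypothesis.
It therefore suffices to prove, for one user with move $w\sim\lambda_x$ revealed, that
\begin{equation} \label{eq:one}
\Psi_\eps(W+\xi w;v)\le\Psi_\eps(W+X;v)+C\eta'.
\end{equation}

Let $p$ and $\sigma$ be as in Section~\ref{sec:measure} for the pair $(W,v)$.
Put $\psi=g\circ\sigma$, so that $|\psi|\le1$, and define
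\[
\mathcal D(u)=\sum_yp(y)\bigl(\psi(y+u)-\psi(y)\bigr)^2,\qquad\bar{\mathcal D}=\sum_{w\in S}\lambda_x(w)\mathcal D(w).
\]
We bound the decrease in $\Psi_\eps$ caused by each noise in terms of $\bar{\mathcal D}$.

Let $u=jw$ with $w\in S$ and $1\le j\le J$.
Call $y$ \emph{bad for $u$} if $p(y)$ and $p(y+u)$ differ by a factor greater than $e$.
As $p$ is the distribution of $W+\xi v$, the hypothesis and~\eqref{eq:psi} bound the sum of $p(y)+p(y+u)$ over bad $y$ by $100\eta'$.
Consequently, for any function $0\le f\le4$,
\begin{equation} \label{eq:shift}
\sum_yp(y)f(y+u)\le e\sum_yp(y)f(y)+400\eta'.
\end{equation}

\emph{The coin noise.}
Given $w$, adding $\xi w$ replaces $\sigma(y+w)$ by the average of $\sigma(y)$ and $\sigma(y+w)$ with weights proportional to $p(y)$ and $p(y+w)$.
The decrease in $\Psi_\eps$ is the sum of the resulting Jensen gaps, each multiplied by $(p(y)+p(y+w))/2$.
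All gaps are nonnegative.
If $w\in S$ and $y$ is not bad for $w$, the normalized weights lie in $[1/4,3/4]$, so~\eqref{eq:jensen} applies.
Averaging over $w$ gives
\begin{equation} \label{eq:real}
\Psi_\eps(W;v)-\Psi_\eps(W+\xi w;v)\ge\frac{\bar{\mathcal D}-400\eta'}{C\alpha^2}.
\end{equation}

\emph{The Poisson noise.}
After $X$ is added, the value of $\sigma$ at $y$ is a weighted average of the old values $\sigma(y-X)$.
Bound $\phi$ at this average from below by its tangent at the old value $\sigma(y)$.
Together with~\eqref{eq:breg}, this gives
\[
\Psi_\eps(W;v)-\Psi_\eps(W+X;v)\le\E\sum_yp(y-X)\,\Delta\bigl(\sigma(y-X),\sigma(y)\bigr)\le C\alpha^2\,\E\,\mathcal D(X).
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:shift}, $\mathcal D(jw)\le j^2(e\mathcal D(w)+400\eta')$.
Similarly $\mathcal D(u+u')\le2\mathcal D(u)+2e\mathcal D(u')+800\eta'$ for a jump $u$ and any $u'\in G$.
By induction, any $r$ jumps satisfy
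\[
\mathcal D(u_1+\dots+u_r)\le6^r\sum_{i=1}^r\bigl(\mathcal D(u_i)+400\eta'\bigr).
\]
The total jump rate is at most $\beta J\le1$, so summing over the Poisson number of jumps yields
\[
\E\,\mathcal D(X)\le6e^5\sum_{w\in S}\sum_{j=1}^J\beta\lambda_x(w)\bigl(\mathcal D(jw)+400\eta'\bigr)\le C\beta J^3(\bar{\mathcal D}+\eta').
\]
The decrease caused by $X$ is thus at most $C\alpha^2\beta J^3(\bar{\mathcal D}+\eta')$.
If the constant in the definition of $\beta$ is large enough, comparison with~\eqref{eq:real} proves~\eqref{eq:one}. \qed

\end{document}
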